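# Federated Learning under Stale Importance Sampling: Only the First Moment Is Stable

Claude

*Autonomous unpublished manuscript*

**Abstract—** Importance sampling federated averaging reaches a mean-square error of order $\mu$, the step-size, when its probabilities are fixed. The optimal probabilities depend on the unknown minimizer, so they are approximated at the current global model and reused throughout the local epochs. We determine how much of the guarantee survives. Under the usual convexity and smoothness conditions, the expected error norm is still of order $\sqrt{\mu}$. No higher moment can be bounded. We give nine quadratic losses in three dimensions on which, with two or more epochs, every moment of order above one grows doubly exponentially, for every small step-size and every initial model. We then find the worst-case cost of mixing the probabilities with a fraction $\varepsilon$ of the uniform distribution. With $E\ge2$ epochs, the mean-square error is of order $\mu+\mu^{2E-1}/\varepsilon^{E-1}$ whenever this quantity is small. The original guarantee therefore holds on all problems if, and only if, $\varepsilon$ is at least of order $\mu^2$.

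## I. Introduction

Consider $K$ agents, where agent $k$ holds the data $x_{k,1},\dots,x_{k,N_k}$, and a server that seeks:

$$w^o=\arg\min_{w\in\mathbb R^M}P(w),\qquad P=\frac1K\sum_{k=1}^KP_k,\qquad P_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}). \tag{1}$$

Rizk, Vlaski and Sayed [1] solve (1) with ISFedAvg, a version of federated averaging that samples agents and data non-uniformly. For fixed probabilities, their Theorem 1 gives a steady-state mean-square error of $O(\mu)$. Their Lemma 6 then selects data probabilities proportional to $\|\nabla Q_k(w^o;x_{k,n})\|$.

Since $w^o$ is unknown, Section IV-C of [1] replaces it by the latest global model. This variant performs best in their regression experiment, which uses up to five local epochs, but their theorem does not cover it. We ask how far the theorem can be extended, and obtain three answers.

1. It extends once the square is moved outside the expectation (Theorem 1).
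2. It does not extend to any moment of order $\alpha>1$. Raising the gradient norms to another positive power does not help (Theorem 2).
3. A floor on the probabilities restores it, and the smallest floor that always works is of order $\mu^2$ (Theorem 3).

### A. Related Work

Convergence bounds for fixed non-uniform probabilities appear in [1]–[3]. In [4], [5], the probabilities are computed for the very gradients or updates being sampled, so they are never out of date. Outdated scores are used in [6], [7], with an added smoothing constant. The analyses in [8], [9] keep the probabilities away from zero, through a fixed mixture or a decreasing floor.

It is classical that small probabilities can give an importance sampling estimate infinite variance, and the mixture remedy goes back to [10], [11]. Our contribution concerns the closed loop, in which each error determines the next probabilities – see Table I. For comparison, inserting a floor $\varepsilon$ into the step-size condition of [1, Lemma 2] requires $\mu=O(\varepsilon)$ in the worst case. We show that $\mu=O(\sqrt\varepsilon)$ is necessary and sufficient for an $O(\mu)$ error.

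**Table I.** Worst-case steady-state behavior of ISFedAvg.

| Reference | Data probabilities | Epochs | Behavior |
|---|---|---|---|
| [1] | fixed, positive | any | mean-square error $O(\mu)$ |
| *this work* | current model | any | mean error $O(\sqrt\mu)$ |
| *this work* | current model | $E\ge2$ | all higher moments diverge |
| *this work* | current model, floor $\varepsilon$ | $E\ge2$ | mean-square error of order $\mu+\mu^{2E-1}/\varepsilon^{E-1}$, when small |

Multiplicative noise is known to produce heavy tails in stochastic gradient descent [12], [13]. In the Gaussian regression model of [12], a small step-size restores a finite variance, whereas in our example it does not. Recent federated analyses assume a variance bound on the local gradients [14], or a moment bound of some order in $(1,2]$ [15]. Such assumptions can fail here because of the sampler alone.

The idea of proving divergence through rare trajectories that grow doubly exponentially comes from the study of Euler's method with superlinear coefficients [16]. All gradients in our example are affine, and the superlinear growth comes from the weights.

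### B. Fresh and Stale Probabilities

Take one agent, mini-batches of size one, a fixed step-size, and losses $\frac12r_n(w)^2$ with $r_n(w)=u_n^{\sf T}w-d_n$. Suppose $u_1^{\sf T}u_2\ne0$, and let the model be near a point where $r_1=0$ and $r_2\neq0$. The probability $t$ of point 1 is then of order $|r_1|$.

In the first epoch, the weight $1/t$ is harmless because it multiplies a gradient of order $t$. If that epoch selects point 2, however, the residual $r_1$ moves while $t$ stays the same. Each later selection of point 1 multiplies the residual by a factor of order $1/t$. After $E$ epochs, an error of order $t^{-(E-1)}$ has probability of order $t^{E-1}$.

These two factors cancel in the first moment, but not in higher ones. In particular, a Gaussian initial model gives an infinite mean-square error after one iteration. This observation does not settle the long-run behavior from a fixed initial model, where all moments are finite at every iteration. Nor does it cover moments of order below $E/(E-1)$. For both, we will show that one large error can prepare a larger one.

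## II. Algorithm Description

For $\theta>0$ and $0\le\varepsilon\le1/2$, define:

$$p_n^{(k)}(w)=(1-\varepsilon)\frac{\|\nabla Q_k(w;x_{k,n})\|^\theta}{\sum_{m=1}^{N_k}\|\nabla Q_k(w;x_{k,m})\|^\theta}+\frac{\varepsilon}{N_k}. \tag{2}$$

If all the gradients vanish, we use the uniform distribution. The rule of [1] is $\theta=1$, $\varepsilon=0$.

**Algorithm 1 (ISFedAvg with current-model probabilities).** Fix $w_0$. At each iteration $i\ge1$:

1. Select $L$ agents $\mathcal L_i$, so that agent $k$ appears $Lp_k$ times on average.
2. Each selected agent sets $w_{k,0}=w_{i-1}$ and evaluates (2) at $w_{i-1}$.
3. For $e=1,\dots,E_k$, it draws a mini-batch $\mathcal B_{k,e}$ of size $B_k$, in which point $n$ appears $B_kp_n^{(k)}$ times on average, and updates:
$$w_{k,e}=w_{k,e-1}-\frac{\mu}{Kp_kE_k}\,g_{k,e}(w_{k,e-1}),\qquad g_{k,e}(v)=\frac1{B_k}\sum_{b\in\mathcal B_{k,e}}\frac{\nabla Q_k(v;x_{k,b})}{N_kp_b^{(k)}}. \tag{3}$$
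4. The server sets $w_i=\frac1L\sum_{k\in\mathcal L_i}w_{k,E_k}$.

Given $w_{i-1}$, the agent selection and the mini-batches are independent of one another and of the past. Draws within a mini-batch may be dependent. This covers sampling with replacement, as well as the systematic scheme [17] used in [1]. We write $E=\max_kE_k$.

## III. Convergence Analysis

### A. Modeling Conditions

**Assumption 1.** Each $P_k$ is $\nu$-strongly convex. Each $Q_k(\cdot\,;x_{k,n})$ is convex and has a $\delta$-Lipschitz gradient.

**Assumption 2.** The agent probabilities may depend on $w_{i-1}$, but $Kp_k\ge1/A$ for some constant $A$.

The first assumption is that of [1]. The second holds for any fixed positive probabilities. It also holds for the rule $p_k\propto(\sigma_{s,k}^2+\alpha_k\|\nabla P_k(w_{i-1})\|^2)^{1/2}$ of [1] when its constants are positive, because every score is then comparable to $1+\|w_{i-1}\|$.

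Throughout, $c$ and $C$ are positive constants that may change from line to line. Like the $O(\cdot)$ terms, they do not depend on $\mu$, $\varepsilon$, $i$ or $w_0$. In this section, $\theta=1$.

### B. Error Recursion

We use the decomposition of [1]. With $\widetilde w_i=w^o-w_i$:

$$\widetilde w_i=\widetilde w_{i-1}+\mu\nabla P(w_{i-1})+\mu s_i+\mu q_i, \tag{4}$$

where the gradient noise and the incremental noise are:

$$s_i=\frac1L\sum_{k\in\mathcal L_i}\frac1{Kp_kE_k}\sum_{e=1}^{E_k}g_{k,e}(w_{i-1})-\nabla P(w_{i-1}),$$

$$q_i=\frac1L\sum_{k\in\mathcal L_i}\frac1{Kp_kE_k}\sum_{e=1}^{E_k}\big(g_{k,e}(w_{k,e-1})-g_{k,e}(w_{i-1})\big).$$

Strong convexity and smoothness give:

$$\|\widetilde w_{i-1}+\mu\nabla P(w_{i-1})\|^2\le(1-2\mu\nu+\mu^2\delta^2)\|\widetilde w_{i-1}\|^2. \tag{5}$$

**Lemma 1 (Moments of the gradient noise).** *We have $\mathbb E\{s_i|w_{i-1}\}=0$. Moreover, there are constants $\beta_s,\sigma_s$, independent of $\mu$ and $\varepsilon$, such that:*

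$$\mathbb E\{\|s_i\|^2|w_{i-1}\}\le\beta_s^2\|\widetilde w_{i-1}\|^2+\sigma_s^2. \tag{6}$$

*Proof.* See Appendix A. ∎

**Lemma 2 (Moments of the incremental noise).** *For $\mu\le1/(2A\delta)$:*

$$\mathbb E\{\|q_i\|\,|w_{i-1}\}\le C\mu\,(1+\|\widetilde w_{i-1}\|). \tag{7}$$

*If $\varepsilon>0$, then also:*

$$\mathbb E\{\|q_i\|^2|w_{i-1}\}\le C\big(1+(\mu^2/\varepsilon)^{E-1}\big)(1+\|\widetilde w_{i-1}\|^2). \tag{8}$$

*Proof.* See Appendix A. ∎

With one epoch, $q_i=0$, and (4)–(6) give a mean-square error of $O(\mu)$ without any floor. With more epochs and no floor, only the first moment of $q_i$ is available.

### C. Main Theorem

To combine a second moment of $s_i$ with a first moment of $q_i$, let $\lambda=1-2\mu\nu+\mu^2(\delta^2+\beta_s^2)$, which lies in $[1/2,1)$ for small $\mu$. Introduce:

$$\Phi_j(x)=\Big(\lambda^j\|x\|^2+\mu^2\sigma_s^2\,\frac{1-\lambda^j}{1-\lambda}\Big)^{1/2}.$$

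This function is $\lambda^{j/2}$-Lipschitz, and $\Phi_0(x)=\|x\|$. We remove $\mu q_i$ from (4) using the Lipschitz property, and apply Jensen's inequality to the rest. By (5)–(7):

$$\begin{aligned}\mathbb E\{\Phi_j(\widetilde w_i)|w_{i-1}\}&\le\Phi_{j+1}(\widetilde w_{i-1})+C\mu^2\lambda^{j/2}(1+\|\widetilde w_{i-1}\|)\\&\le(1+C\mu^2)\,\Phi_{j+1}(\widetilde w_{i-1})+C\mu^2\lambda^{j/2}.\end{aligned}$$

Applying this $n$ times gives:

$$\mathbb E\|\widetilde w_i\|\le(1+C\mu^2)^n\Big(\lambda^{n/2}\,\mathbb E\|\widetilde w_{i-n}\|+\frac{\mu\sigma_s}{\sqrt{1-\lambda}}+\frac{C\mu^2}{1-\sqrt\lambda}\Big).$$

Put $\lambda_1=(1+C\mu^2)\sqrt\lambda$ and $n_0=\lceil\mu^{-3/2}\rceil$. For $n\le n_0$, the prefactor is $1+O(\sqrt\mu)$, so:

$$\mathbb E\|\widetilde w_i\|\le\lambda_1^n\,\mathbb E\|\widetilde w_{i-n}\|+\sigma_s\sqrt{\mu/(2\nu)}+O(\mu).$$

Now split the $i$ iterations into a first block of length at most $n_0$, followed by blocks of length $n_0$. The additive terms are multiplied by at most $1/(1-\lambda_1^{n_0})=1+O(\sqrt\mu)$. We have proved the following.

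**Theorem 1 (Mean-error convergence under stale probabilities).** *Let Assumptions 1 and 2 hold, with $\theta=1$ and $0\le\varepsilon\le1/2$. For any constants satisfying (6) and all sufficiently small $\mu$:*

$$\mathbb E\|\widetilde w_i\|\le\lambda_1^i\|\widetilde w_0\|+\sqrt{\frac{\mu\sigma_s^2}{2\nu}}+O(\mu),\qquad\lambda_1=1-\mu\nu+O(\mu^2). \tag{9}$$

The leading term is the square root of the mean-square bound that (4)–(6) give when $q_i=0$. In the first moment, staleness costs only a lower-order term.

## IV. Divergence of the Higher Moments

### A. The Example

Let $M\ge3$, and denote the entries of $w$ by $w(j)$, with indices taken modulo $M$. Consider the following $J=2M+3$ types of loss:

$$S_j=\tfrac12w(j)^2,\qquad T_j=\tfrac12\big(w(j)+w(j+1)\big)^2,\qquad Z_z=\tfrac12\|w-z\|^2, \tag{10}$$

where $j=1,\dots,M$ and $z\in\{0,e_1,\mathbf 1\}$. Here $e_1$ is the first basis vector and $\mathbf 1$ is the all-ones vector.

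Fix any $K\ge L\ge1$, $B\ge1$ and $E\ge2$. Every agent holds $B$ consecutive copies of the list (10), and uses $B_k=B$, $E_k=E$ and $p_k=1/K$. Mini-batches are drawn either with replacement or systematically, in the listed order or after a uniform random permutation.

For $M=3$, the Hessian of the risk is $(5I+\mathbf 1\mathbf 1^{\sf T})/9$, whose condition number is $1.6$. The minimizer is $w^o=(0.3,0.1,0.1)$, and none of the nine gradients vanishes there. Thus the optimal probabilities of [1] are positive, and its Theorem 1 applies to them.

Let $\pi_n$ be the total probability that (2) gives to type $n$, and let $a=\mu/(EJ)$. A local step becomes:

$$v\leftarrow v-\frac aB\sum_{b\in\mathcal B}\frac{\nabla Q_b(v)}{\pi_b}. \tag{11}$$

We use two facts. First, all gradient norms are at most $2\|w\|+\sqrt M$. Hence:

$$\pi_n(w)\ge c\,\Big(\frac{\|\nabla Q_n(w)\|}{1+\|w\|}\Big)^{\theta}. \tag{12}$$

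Second, for any types $n$ and $m$, possibly equal:

$$\mathbb P(\mathcal B\text{ contains type }n\text{ and no type other than }n,m)\ge c\,\pi_n\pi_m^{B-1}. \tag{13}$$

This is immediate with replacement. Under systematic sampling in the listed order, each copy of the list has total inclusion probability one. All $B$ draws then have the same type, which is $n$ with probability $\pi_n$. A random permutation produces that order with probability at least $1/(BJ)!$.

### B. Propagation of Large Errors

Call $w$ *$j$-dominant* if $|w(j)|\ge1/4$ and $0<|w(\ell)|\le|w(j)|/2$ for all $\ell\ne j$. For such a model, let $R=|w(j)/w(j+1)|$, and let $t$ be the probability of type $S_{j+1}$. By (2), $0<t\le R^{-\theta}+\varepsilon$.

**Lemma 3 (A single burst).** *There is a constant $\kappa\in(0,1]$ such that the following holds for all sufficiently small $\mu$. Suppose $w_{i-1}=w$ is $j$-dominant and $\max(1/R,t)\le\kappa\mu$. Then, with probability at least $\kappa t^{E-1}$, only entries $j$ and $j+1$ change, and:*

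$$0<|w_i(j)|\le|w(j)|,\qquad|w_i(j+1)|\ge\kappa\mu^Et^{-(E-1)}|w(j)|. \tag{14}$$

*Proof.* See Appendix B. ∎

We call this event a *burst*. Successive bursts travel around the cycle of entries. Each entry stays frozen while the others grow, so its probability is much smaller when its turn comes again.

**Lemma 4 (Consecutive bursts).** *Let $\Gamma_i$, $i\ge1-M$, be positive numbers. Put $R_i=\Gamma_{i-1}\cdots\Gamma_{i-M+1}$ and $t_i=R_i^{-\theta}+\varepsilon$. Suppose that $\mu$ is as in Lemma 3 and that, for all $i\ge0$:*

$$\max(1/R_i,t_i)\le\kappa\mu,\qquad2\le\Gamma_i\le\kappa\mu^Et_i^{-(E-1)}. \tag{15}$$

*Then there is $\eta>0$ such that every initial model in the open set*

$$U_\eta=\{w:\ w(1)>1/4,\ \ 0<|w(\ell)|<\eta\text{ for }\ell\ne1\}$$

*satisfies, for all $n\ge1$ and $\alpha>1$:*

$$\mathbb E\|w_n\|^\alpha\ge4^{-\alpha}\prod_{i=0}^{n-1}\big(\kappa^2\mu^E\,\Gamma_i^{\alpha-1}\big). \tag{16}$$

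*Proof.* See Appendix B. ∎

**Lemma 5 (Reachability).** *For all sufficiently small $\mu$, every $\eta>0$ and every $w_0$, there is $n$ with $\mathbb P(w_n\in U_\eta)>0$. Moreover, the chain is Feller: $\mathbb E\{\varphi(w_1)|w_0\}$ is continuous in $w_0$ for every bounded continuous $\varphi$.*

*Proof.* See Appendix C. ∎

**Theorem 2 (Divergence of every moment above the first).** *Consider example (10) with $\varepsilon=0$. Let $r>1$ satisfy:*

$$\theta(E-1)\sum_{\ell=1}^{M-1}r^{-\ell}>1. \tag{17}$$

*There is $\mu_0>0$ such that, for every $0<\mu\le\mu_0$, every $w_0$ and every $\alpha>1$:*

$$\mathbb E\|\widetilde w_i\|^\alpha\ge\exp(r^i)\quad\text{for all sufficiently large }i, \tag{18}$$

$$\frac1T\sum_{i=1}^T\|\widetilde w_i\|^\alpha\to\infty\quad\text{almost surely.} \tag{19}$$

*For the rule of [1], one may take $M=3$ and $r=1.6$ for every $E\ge2$. For any $\theta>0$, a suitable $r$ exists once $(M-1)\theta(E-1)>1$.*

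*Proof.* See Appendix D. ∎

The exponent one in Theorem 1 therefore cannot be increased. By (19), the failure also appears along almost every individual run. Taking $K=L=1$ and $E=2$ gives the same conclusion for ordinary stochastic gradient descent whose probabilities are refreshed every second step.

## V. Practical Issues: The Size of the Floor

We now return to $\theta=1$ and take $\varepsilon>0$. The sharp lower bound comes from a scalar problem with two agents, labeled $+$ and $-$. Both participate at every iteration, with $p_k=1/2$, $B_k=1$ and $E_k=E$. Agent $\pm$ holds the two losses:

$$\tfrac12(w\mp1)^2\qquad\text{and}\qquad\tfrac12w^2. \tag{20}$$

Their local drifts nearly cancel at the server. The global model thus stays near $w^o=0$, where the second loss is rarely sampled, while the local models leave that region at every iteration.

**Theorem 3 (Mean-square error under a floor).** *Let $\theta=1$, $E\ge2$ and $0<\varepsilon\le1/2$, and put:*

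$$\Psi=\mu+\frac{\mu^{2E-1}}{\varepsilon^{E-1}}.$$

*For all sufficiently small $\mu$ and every $w_0$:*

*(a) On every problem satisfying Assumptions 1 and 2, if $\Psi\le c$, then $\mathbb E\|\widetilde w_i\|^2\le(1-\mu\nu)^i\|\widetilde w_0\|^2+C\Psi$.*

*(b) On problem (20), if $\varepsilon\le\mu^2$, then $\liminf_{i\to\infty}\mathbb E|\widetilde w_i|^2\ge c\Psi$.*

*(c) On problem (10) with $M=3$, if $\varepsilon\le c\mu^{2E/(E-1)}$, then $\mathbb E\|\widetilde w_i\|^2\to\infty$.*

*Proof.* See Appendix E. ∎

For each $E\ge2$, parts (a) and (b) give two exact thresholds for a floor $\varepsilon(\mu)$ as $\mu\to0$:

- The steady-state mean-square error is $O(\mu)$ on all problems if, and only if, $\liminf\varepsilon/\mu^2>0$.
- It tends to zero on all problems if, and only if, $\varepsilon/\mu^{2+1/(E-1)}\to\infty$.

## VI. Conclusion

When gradient-norm probabilities are reused across local epochs, the guarantee of [1] survives for the first moment of the error and for no higher one. A floor of order $\mu^2$ restores the mean-square guarantee, and no smaller order does. The trajectories responsible for divergence are very rare at small step-sizes, so our results are consistent with the favorable simulations in [1]. We leave open whether the mean-square error is always bounded for floors between $\mu^{2+2/(E-1)}$ and $\mu^{2+1/(E-1)}$. Theorem 3(b) already shows that it need not be small there.

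## Appendix A: Proof of Lemmas 1 and 2

Condition on $w_{i-1}=w$. Let $G_k=\frac1{N_k}\sum_n\|\nabla Q_k(w;x_{k,n})\|$ and $G=\max_kG_k$, so that $G\le C(1+\|\widetilde w_{i-1}\|)$. For fixed vectors $y_n$ and $\alpha\in\{1,2\}$, Jensen's inequality gives:

$$\mathbb E\Big\|\frac1{B_k}\sum_{b\in\mathcal B_{k,e}}\frac{y_b}{N_kp_b^{(k)}}\Big\|^\alpha\le\sum_{n:\,p_n^{(k)}>0}p_n^{(k)}\Big\|\frac{y_n}{N_kp_n^{(k)}}\Big\|^\alpha. \tag{21}$$

The same inequality holds for the selection of agents.

A point of probability zero has zero gradient at $w$. Thus $\mathbb Eg_{k,e}(w)=\nabla P_k(w)$, and $s_i$ has zero mean. By (2) and (21):

$$\mathbb E\|g_{k,e}(w)\|\le G_k,\qquad\mathbb E\|g_{k,e}(w)\|^2\le\frac{G_k^2}{1-\varepsilon}.$$

It follows that $\mathbb E\|s_i\|^2\le\frac1{1-\varepsilon}\sum_k\frac{G_k^2}{K^2p_k}\le2AG^2$, which proves Lemma 1.

Next, fix $k$ and let $d_e=g_{k,e}(w_{k,e-1})-g_{k,e}(w)$. The mini-batch of epoch $e$ is independent of $w_{k,e-1}$. Hence (21) gives:

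$$\mathbb E\|d_e\|\le\delta\,\mathbb E\|w_{k,e-1}-w\|,\qquad\mathbb E\|d_e\|^2\le\frac{\delta^2}\varepsilon\,\mathbb E\|w_{k,e-1}-w\|^2, \tag{22}$$

where the second bound requires $\varepsilon>0$. By (3) and Assumption 2:

$$\|w_{k,e}-w\|\le\frac{A\mu}{E_k}\sum_{f=1}^e\big(\|g_{k,f}(w)\|+\|d_f\|\big). \tag{23}$$

The number $m=\max_e\mathbb E\|w_{k,e}-w\|$ is finite, since there are finitely many outcomes. It satisfies $m\le A\mu(G+\delta m)$, so $m\le2A\mu G$. Averaging over epochs and agents gives $\mathbb E\|q_i\|\le2A\delta\mu G$, which is (7).

Finally, let $D_e=(\mathbb E\|d_e\|^2)^{1/2}$ and $x=A\delta\mu/\sqrt\varepsilon$. Then $D_1=0$, and (22)–(23) give $D_e\le x(\sqrt2G+\max_{f<e}D_f)$. By induction, $D_e\le\sqrt2G(x+\dots+x^{e-1})$. Therefore:

$$\mathbb E\|q_i\|^2\le2AG^2(x+\dots+x^{E-1})^2,$$

which implies (8). ∎

## Appendix B: Proof of Lemmas 3 and 4

**Lemma 3.** Put $X=|w(j)|$. Dominance and (12) show that $S_j$ and $T_j$ have probabilities at least a constant $c_0$. Single out one participating agent, and consider the following event:

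- Its first mini-batch contains only $T_j$.
- Each of its later mini-batches contains $S_{j+1}$, and otherwise only $S_j$.
- All other agents draw only $S_j$.

By (13), this event has probability at least $ct^{E-1}$. On it, only entries $j$ and $j+1$ change.

The sum $w(j)+w(j+1)$ has the sign of $w(j)$ and modulus in $[X/2,3X/2]$. Each local step therefore multiplies entry $j$ by a factor in $[1-3a/(2c_0),1]$. These factors are positive for small $\mu$, which proves the first part of (14).

Choose $\kappa$ so small that the hypotheses imply $1/R\le a/4$ and $t\le a/(4BL)$. After the first step of the chosen agent, its entry $j+1$ has modulus at least $aX/2-X/R\ge aX/4$. Each later step multiplies that entry by $1-ab/t$ for some $b\in[1/B,1]$. This factor has modulus at least $a/(2Bt)\ge2L$. The other agents leave the entry unchanged. Hence:

$$|w_i(j+1)|\ge\frac{aX}{4L}\Big(\frac a{2Bt}\Big)^{E-1}-\frac{aX}4\ge\frac{aX}{8L}\Big(\frac a{2Bt}\Big)^{E-1}.$$

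Since $a=\mu/(EJ)$, decreasing $\kappa$ if necessary completes the proof. ∎

**Lemma 4.** Choose $\eta\le1/8$ with $\eta\le1/(4R_i)$ for $0\le i\le M-2$. Let $X_i=|w_i(i+1)|$. We show by induction that, after $i$ consecutive bursts, $w_i$ is $(i+1)$-dominant and $X_{\ell+1}\ge\Gamma_\ell X_\ell$ for all $\ell<i$. This holds for $i=0$.

Consider entry $i+2$. If $i\le M-2$, it has not yet changed, so its modulus is below $\eta$. If $i\ge M-1$, it last changed in the burst that started from $w_{i+1-M}$, where it was the dominant entry. Its modulus is then at most $X_{i+1-M}$. In both cases:

$$X_i/|w_i(i+2)|\ge R_i.$$

Thus $t\le t_i$, and Lemma 3 applies. By (15), another burst gives $X_{i+1}\ge\Gamma_iX_i\ge2X_i$. No entry becomes zero, so the induction continues.

After $i$ consecutive bursts, the probability and size of the next one satisfy:

$$\mathbb E\big\{(X_{i+1}/X_i)^\alpha\,\mathbb I_{\rm burst}\,\big|\,w_i\big\}\ge\kappa t^{E-1}\cdot\kappa\mu^Et^{-(E-1)}\cdot\Gamma_i^{\alpha-1}=\kappa^2\mu^E\Gamma_i^{\alpha-1}.$$

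Successive conditioning, together with $X_0>1/4$, gives (16). ∎

## Appendix C: Proof of Lemma 5

Suppose $\|w-z\|\ge1/2$ for one of the three centers $z$. By (12), type $Z_z$ has probability $\pi\ge c$. With positive probability, all agents draw only this type, and the iteration maps:

$$w\mapsto z+\tau(w-z),\qquad\tau=(1-a/\pi)^E\in[2/3,\,1-a],$$

provided $\mu$ is small.

Use $z=0$ when $w(1)\ge1/2$, and $z=e_1$ otherwise. Under repeated moves of this kind, $w(1)$ enters $[1/3,2/3]$ and stays there. The other entries tend to zero, and those that are nonzero remain so.

Once these entries have modulus below $\min(a,1/2)$, make one move with $z=\mathbf 1$. Each becomes $1-\tau+\tau w(\ell)>0$. Resuming the previous moves leads into $U_\eta$ in finitely many iterations.

For the Feller property, note that the gradients in (10) never all vanish, so $\pi$ is continuous in $w$. Under each of our schemes, the probability of any given collection of mini-batches is then continuous in $w$. The resulting update is continuous wherever that probability is positive. Hence $\mathbb E\{\varphi(w_1)|w_0\}$ is a finite sum of continuous terms when $\varphi$ is bounded and continuous. ∎

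## Appendix D: Proof of Theorem 2

Choose $\rho>r$ such that $\zeta=\theta(E-1)\sum_{\ell=1}^{M-1}\rho^{-\ell}>1$. Set $\Gamma_i=\Gamma^{\rho^i}$. Since $\varepsilon=0$, we have $t_i^{-(E-1)}=\Gamma_i^\zeta$. Thus (15) holds for all $i\ge0$ once $\Gamma$ is large enough, depending on $\mu$.

Take $\eta$ from Lemma 4. By Lemma 5, there is $n_1$ with $\mathbb P(w_{n_1}\in U_\eta)>0$. The Markov property and (16) give:

$$\mathbb E\|w_{n_1+n}\|^\alpha\ge\mathbb P(w_{n_1}\in U_\eta)\,4^{-\alpha}(\kappa^2\mu^E)^n\,\Gamma^{(\alpha-1)\rho^{n-1}}. \tag{24}$$

Since $\rho>r$ and $\|\widetilde w\|^\alpha\ge2^{1-\alpha}\|w\|^\alpha-\|w^o\|^\alpha$, this proves (18).

The set $U_\eta$ is open and the chain is Feller, so the probability in (24) is lower semicontinuous in $w_0$. Hence $\mathbb E\{\|w_n\|^\alpha|w_0\}\to\infty$ uniformly on compact sets.

Fix $H>0$. Choose $n$ such that this expectation exceeds $H$ on the ball $\|w_0\|^\alpha\le H$. For $H'\ge H$, define:

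$$\varphi(w)=\min(\|w\|^\alpha,H'),\qquad\psi(w)=\mathbb E\{\varphi(w_n)|w_0=w\}.$$

The open sets $\{\psi>H\}$ increase with $H'$ and cover the ball, so one of them contains it. For that $H'$, we have $\varphi+\psi\ge H$ everywhere.

The variables $\varphi(w_{i+n})-\psi(w_i)$ are bounded, and they form a martingale difference sequence along each residue class of $i$ modulo $n$. Their averages therefore tend to zero almost surely. It follows that, almost surely:

$$\liminf_{T\to\infty}\frac1T\sum_{i=1}^T\|w_i\|^\alpha\ge\liminf_{T\to\infty}\frac1{2T}\sum_{i=1}^T\big(\varphi(w_i)+\psi(w_i)\big)\ge\frac H2.$$

Letting $H$ run through the integers proves (19). For the stated special case, $1.6^{-1}+1.6^{-2}>1$. ∎

## Appendix E: Proof of Theorem 3

**Part (a).** Let $y=\widetilde w_{i-1}+\mu\nabla P(w_{i-1})$. By (4)–(8):

$$\begin{aligned}\mathbb E\{\|\widetilde w_i\|^2|w_{i-1}\}&=\|y\|^2+2\mu\,y^{\sf T}\mathbb E\{q_i|w_{i-1}\}+\mu^2\,\mathbb E\{\|s_i+q_i\|^2|w_{i-1}\}\\&\le(1-2\mu\nu+C\mu\Psi)\|\widetilde w_{i-1}\|^2+C\mu\Psi.\end{aligned}$$

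If $\Psi\le\nu/C$, the coefficient is at most $1-\mu\nu$. Iterating proves the claim.

**Part (b).** Here $\nabla P(w)=w$. Put $a=\mu/(2E)$. Agent $\pm$ selects the loss $w^2/2$ with probability:

$$t_\pm=(1-\varepsilon)\frac{|w|}{|w|+|w\mp1|}+\frac\varepsilon2\le|w|+\varepsilon.$$

*Step 1: the mean error is $O(\mu)$.* The estimate $g_{k,e}(w)$ has two outcomes, both of modulus at most $1+2|w|$, and one has probability $t_\pm$. Its variance, and hence that of $s_i$, is at most $C(w^2+|w|+\varepsilon)$. Using (7) and $\varepsilon\le\mu^2$:

$$\begin{aligned}\mathbb E\{|w_i|\,|w_{i-1}=w\}&\le\sqrt{(1-\mu)^2w^2+C\mu^2(w^2+|w|+\mu^2)}+C\mu^2(1+|w|)\\&\le(1-\mu/2)|w|+C\mu^2.\end{aligned}$$

By Markov's inequality, there is a constant $C_1\ge1$ such that $\mathbb P(|w_i|\le C_1\mu)\ge1/2$ for all large $i$.

*Step 2: the model is often within $\varepsilon$ of zero.* Call an iteration *quiet* if neither agent selects $w^2/2$. A quiet iteration maps $w$ to:

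$$w'=\frac{\tau_++\tau_-}2\,w+\frac{\tau_--\tau_+}2,\qquad\tau_\pm=\Big(1-\frac a{1-t_\pm}\Big)^E.$$

Let $|w|\le C_1\mu$. Then $t_\pm\le1/2$, so $1-\mu\le\tau_\pm\le e^{-\mu/2}$. The two denominators in $t_\pm$ are $1$ and $1+2|w|$. Thus $|t_+-t_-|\le2w^2$ and $|\tau_+-\tau_-|\le4\mu w^2$. For small $\mu$, this gives:

$$(1-2\mu)|w|\le|w'|\le(1-\mu/4)|w|. \tag{25}$$

The iteration is quiet with probability at least $1-2E(|w|+\varepsilon)\ge e^{-4E(|w|+\varepsilon)}$. By (25), the probability of $n$ quiet iterations in a row is at least $e^{-4E(4C_1+n\varepsilon)}$.

Take $n=\lceil(4/\mu)\log(1/\varepsilon)\rceil$. Since $\varepsilon\le\mu^2$, we have $n\varepsilon\le\mu^2+8\mu\log(1/\mu)\le1$. After these iterations, $|w|\le\varepsilon$. Together with Step 1, this shows:

$$\mathbb P(|w_i|\le\varepsilon)\ge c\quad\text{for all large }i. \tag{26}$$

*Step 3: such models have large variance.* Let $|w|\le\mu^2$ and $t=t_+$, so that $0<t\le2\mu^2$. With probability at least $ct^{E-1}$, agent $+$ selects its first loss once and then $w^2/2$ in all remaining epochs, while agent $-$ always selects its first loss.

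Agent $+$ is at least $a/2$ from zero after one step, and each later step multiplies this distance by at least $a/(2t)$. It ends at distance at least $(a/2)(a/2t)^{E-1}\ge1/(32E^2)$, while agent $-$ ends within $O(\mu)$ of zero. Therefore:

$$\mathbb P\big(|w_i|\ge c\mu^Et^{-(E-1)}\,\big|\,w_{i-1}=w\big)\ge ct^{E-1}. \tag{27}$$

A quiet iteration has probability at least $1/2$ and gives $|w_i|\le\mu^2$. Comparing these two outcomes, the conditional variance of $w_i$ is at least $c\mu^{2E}t^{-(E-1)}$. When $|w|\le\varepsilon$, this is at least $c\mu^{2E}\varepsilon^{-(E-1)}$.

All probabilities are positive and all gradients are affine, so $\mathbb E\{w_i|w_{i-1}\}=(1-\mu/E)^Ew_{i-1}$. By (26), for all large $i$:

$$\mathbb Ew_i^2\ge(1-2\mu)\,\mathbb Ew_{i-1}^2+c\mu^{2E}\varepsilon^{-(E-1)}.$$

Hence $\liminf_i\mathbb Ew_i^2\ge c\mu^{2E-1}/\varepsilon^{E-1}$, which is at least $c\Psi/2$ because $\varepsilon\le\mu^2$.

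**Part (c).** Apply Lemma 4 with the constant sequence $\Gamma_i=\Gamma=2/(\kappa^2\mu^E)$, so that $R_i=\Gamma^2$. Put:

$$\bar\varepsilon=\tfrac12\big(\kappa^3\mu^{2E}/2\big)^{1/(E-1)}.$$

For $\mu\le1$, we have $\Gamma^{-2}\le\kappa^3\mu^{2E}/4\le\bar\varepsilon$. If $\varepsilon\le\bar\varepsilon$, then $t_i\le2\bar\varepsilon$, and so $\kappa\mu^Et_i^{-(E-1)}\ge\Gamma\ge2$. Also, $2\bar\varepsilon\le\kappa\mu$ for small $\mu$. Thus (15) holds, and (16) gives $\mathbb E\|w_n\|^2\ge2^n/16$ from $U_\eta$. Lemma 5 extends the divergence to every initial model. ∎

**Remark.** Divergence can occur even when every loss is strongly convex. In (20), take $\varepsilon=0$ and $0<|w_0|\le\mu^2$. By Step 2, the first $i$ iterations are quiet with probability at least $c$. They leave $0<t_+\le(1-\mu/4)^i$ by (25). Then (27) gives $\mathbb E|w_i|^\alpha\to\infty$ for every $\alpha>1$.
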